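# How Often Does a Patient Society Herd on the Wrong Action?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two states and bounded private signals, Smith and Sørensen proved that a social planner permits incorrect herds, with a chance that vanishes as his discount factor $\delta$ tends to one. We allow any finite number of states, each with its own best action, and any bounded signals that distinguish them. The chance of an incorrect herd is of exact order $1-\delta$, and the planner's absorbing basins converge once magnified by $1/(1-\delta)$.

We then find the leading constant for each kind of incorrect herd: it is a shadow price of information divided by the cost of the mistake. We prove this for two states when private beliefs have connected support, and for any number of states under almost every finite signal distribution when the planner uses pure rules. Some restriction is needed, since with symmetric binary signals the chance divided by $1-\delta$ can oscillate forever.

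> *Pacience is an heigh vertu, certeyn.*
> — Geoffrey Chaucer, The Franklin's Tale

## 1. INTRODUCTION

In the herding model of Banerjee (1992) and BHW: Bikhchandani, Hirshleifer, and Welch (1992), individuals act in turn, each seeing a private signal and all earlier actions. When signals are bounded, everyone may end up making the same mistake (Smith and Sørensen (2000)).

Smith and Sørensen (1996), henceforth SS, asked whether a planner would prevent this. He dictates how signals are turned into actions, sees only the actions, and discounts by $\delta$. Their Propositions 1–3 show, for two states and bounded signals, that he too stops learning and risks an incorrect herd. As $\delta\uparrow1$, the sets of beliefs where he stops shrink to points, and the risk vanishes. Smith, Sørensen, and Tian (2021) developed this two-state theory, proving that the sets shrink strictly and characterizing contrarian behavior and optimal transfers. To our knowledge, no rate has been established for either limit.

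**A Rate, and a Constant.** We take finitely many states with distinct best actions, and bounded signals that distinguish the states. The stopping sets then have a limiting shape at scale $1-\delta$, and incorrect herds have a chance of exactly that order.

Our main result is finer. Let $a_\theta$ be the best action in state $\theta$, let $\ell(a_\theta,j)$ be the loss from taking it in state $j$, and let $\pi$ be the prior. Then

$$\frac{\mathbb P_j(\text{herd on }a_\theta)}{1-\delta}\;\longrightarrow\;\frac{\pi_\theta}{\pi_j}\,\frac{\lambda_{\theta j}}{\ell(a_\theta,j)},$$

where $\lambda_{\theta j}$ is the shadow price, in state $\theta$, of evidence against $j$. These prices solve a static linear program. We prove the formula for two states under a mild non-lattice condition, which connected support of private beliefs guarantees. For any number of states, we prove it for almost every finite signal distribution and every optimal policy that uses pure rules. We also show that it fails in the symmetric binary example of BHW.

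**Debts to Sequential Analysis.** The linear program is of the kind introduced by Chernoff (1959), and adapted to regret by Lai and Robbins (1985) and Graves and Lai (1997). Our first-order formula for welfare follows their methods, and we claim no novelty for that argument. Incorrect herds, however, account for a vanishing share of the welfare loss, so first-order methods do not determine their chance.

For two simple hypotheses and one experiment, it is classical that a Bayes test errs with a chance of the order of the sampling cost. Lorden (1977) used one-sided tests to obtain second-order optimality with finitely many hypotheses, and we borrow that idea; see also Robbins and Siegmund (1974) on tests of power one. Keener (1984) and Lalley and Lorden (1986) study second-order efficiency with a choice among finitely many experiments. Hsu and Wang (2024) find the exponents of individual errors. Our planner never has to stop, his experiments can be arbitrarily cheap, and we seek the leading constant of each error under an exactly optimal policy.

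**Other Work on Herding.** Peres, Rácz, Sly, and Stuhl (2020) find the best error rate when individuals follow binary signals with prescribed probabilities. Brandl, Huang, and Jain (2026) ask when intervention makes the expected number of mistakes finite under unbounded signals. Chen (2026) studies when myopic individuals herd incorrectly with many states. These papers do not address the discounted optimum.

**Overview.** Section 2 gives the model, and section 3 compares it with a testing problem. Section 4 states the results, and section 5 notes their limits. The longer proofs are in the appendix.

## 2. OBSERVATIONAL LEARNING MODEL

**Information.** The state lies in a finite set $\Theta$ with at least two elements, and the prior $\pi$ has full support. In state $\theta$, individuals $n=1,2,\dots$ receive independent signals from a set $S$ with law $\mu^\theta$. These laws are distinct. They are also *bounded*: $1/\bar r\le d\mu^j/d\mu^\theta\le\bar r$ for some $\bar r<\infty$ and all $j,\theta$.

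**Payoffs.** Individual $n$ takes an action $\alpha_n$ from a finite set $A$. Each state $\theta$ has a unique best action $a_\theta$, and these actions are distinct. Let $\ell(a,\theta)\ge0$ be the payoff lost in state $\theta$ by taking $a$ instead of $a_\theta$, and let $\ell(a)=(\ell(a,\theta))_\theta$. A *herd* on $a$ occurs if all but finitely many individuals take $a$. Write $H_\theta$ for the event of a herd on $a_\theta$.

**The Planner's Problem.** A *rule* maps signals to lotteries over actions, and is *pure* if it does not randomize. We identify it with the chances $\psi_a^\theta$ of action $a$ in state $\theta$. These arrays form a compact convex set. A *policy* assigns a rule to every finite action history, and $\psi_n$ denotes the rule used in period $n$. Put

$$\varepsilon=1-\delta,\qquad T=\log(1/\varepsilon),\qquad L_\theta=\mathbb E_\theta\sum_{n\ge1}\delta^{n-1}\ell(\alpha_n,\theta).$$

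For $z\in\mathbb R_+^\Theta$, let $U(z)$ be the minimum of $\sum_\theta z_\theta L_\theta$ over policies. It is attained by compactness, and a policy is *optimal* if it attains $U(\pi)$. The function $U$ is concave, continuous, and homogeneous of degree one. With vectors multiplied componentwise, the Bellman equation is

$$U(z)=\min_\psi\sum_a\big[(z\psi_a)\cdot\ell(a)+\delta U(z\psi_a)\big].\tag{1}$$

The minimand is concave in $\psi$. So when $S$ is finite, some optimal policy uses only pure rules.

**Absorbing Basins.** Let $\Gamma_a(z)=z\cdot\ell(a)-\varepsilon U(z)$. This is nonnegative, since taking $a$ forever is feasible. The *basin* $J_a(\delta)$ is the set of beliefs where $\Gamma_a=0$. By (1), it is also the set where the constant rule $a$ is optimal. Any rule that is optimal at $z$ satisfies

$$U(z)-\sum_aU(z\psi_a)=\sum_a\Gamma_a(z\psi_a).\tag{2}$$

**Lemma 1** *Under an optimal policy, the public belief $\pi_n$ after $n$ actions converges a.s. Its limit lies in the basin of every action that is taken infinitely often.*

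*Proof:* Beliefs form a bounded martingale. Summing (2) gives $\mathbb E\sum_n\Gamma_{\alpha_n}(\pi_n)\le U(\pi)<\infty$, and each $\Gamma_a$ is continuous. $\square$

Below, $K$ and $k$ denote positive constants that may change from line to line and never depend on $\delta$.

## 3. MODEL COMPARISON

A planner who is nearly sure of state $\theta$ must still guard against each rival $j\neq\theta$. He can gather evidence only by letting individuals stray from $a_\theta$. A rule has *cost* and *information*

$$\kappa_\theta(\psi)=\sum_a\psi_a^\theta\,\ell(a,\theta),\qquad D_{\theta j}(\psi)=\sum_a\psi_a^\theta\log\frac{\psi_a^\theta}{\psi_a^j}.$$

| PATIENT PLANNER | SEQUENTIAL TESTER |
|---|---|
| Nearly certain state $\theta$ | Null hypothesis |
| Rule $\psi$ | Experiment with cost $\kappa_\theta(\psi)$ |
| Herd on $a_\theta$ | Acceptance of the null |
| Scaled odds $y_j$, defined in (5) | Penalty for accepting when $j$ is true |

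Table 1: **The Local Problem.** The planner's problem near certainty, read as a test.

**The Prices of Information.** Consider the highest prices for evidence at which no rule makes a profit:

$$C_\theta=\max\Big\{\sum_{j\ne\theta}\lambda_j:\ \lambda\ge0,\ \ \sum_{j\neq\theta}\lambda_jD_{\theta j}(\psi)\le\kappa_\theta(\psi)\text{ for all }\psi\Big\}.\tag{3}$$

Write $(\lambda_{\theta j})_j$ for a solution. We have $0<C_\theta<\infty$, because $D_{\theta j}\le K\kappa_\theta$ (see (A-1)) and some rule has $D_{\theta j}>0$. Apply the minimax theorem to the convex hull of the vectors $(D_{\theta j}/\kappa_\theta)_j$. It shows that $C_\theta$ is also the least cost of one unit of evidence against every rival:

$$C_\theta=\inf\Big\{\sum_it_i\kappa_\theta(\psi^i):\ t_i\ge0,\ \ \sum_it_iD_{\theta j}(\psi^i)\ge1\text{ for all }j\ne\theta\Big\},\tag{4}$$

where the infimum is over finite lists of rules and weights. With two states, $\lambda_{\theta j}=C_\theta=\inf_\psi\kappa_\theta(\psi)/D_{\theta j}(\psi)$.

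**The Undiscounted Test.** Describe a belief near $\theta$ by the coordinates

$$y_j=\frac{\ell(a_\theta,j)\,\pi_j}{\varepsilon\,\pi_\theta},\qquad j\ne\theta,\tag{5}$$

and put $|y|=\sum_jy_j$. For a policy $\sigma$, let $N(\sigma)=\mathbb E_\theta\sum_n\ell(\alpha_n,\theta)$ and $Q_j(\sigma)=\mathbb P_j(H_\theta)$. Define

$$W_\theta(y)=\inf_\sigma\Big\{N(\sigma)+\sum_jy_jQ_j(\sigma)\Big\},\qquad Y_\theta=\{y\ge0:W_\theta(y)=|y|\}.$$

Neither object involves $\delta$. Let $\Lambda_{j,n}$ be the likelihood ratio of the first $n$ actions, for $j$ against $\theta$.

**Lemma 2** *Under any policy, $\mathbb P_j(H_\theta)=\mathbb E_\theta[\Lambda_{j,\infty};H_\theta]$.*

*Proof:* The event $H_\theta$ consists of countably many action sequences. The chance of each is an infinite product, whose factors are eventually $\psi_{n,a_\theta}^{\,\cdot}$. Across states, the factors vanish together, and their distances from one agree up to a factor $\bar r$. So the product is positive in one state exactly when it is positive in all. In that case, the ratio of products is $\Lambda_{j,\infty}$. $\square$

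## 4. PATIENCE

### 4.1 Basins and Herds

**Proposition 1 (Absorbing Basins)**

- *For $\delta$ near one, the basins are pairwise disjoint, and $J_a(\delta)$ is empty unless $a=a_\theta$ for some $\theta$.*
- *In the coordinates (5), $J_{a_\theta}(\delta)$ converges to $Y_\theta$ in Hausdorff distance as $\delta\uparrow1$.*
- *The set $Y_\theta$ is compact and convex, and contains all sufficiently small $y\geq0$.*

The proof is in appendix A.2. With two states, the basin's edge therefore lies at odds asymptotic to $(1-\delta)y^*/\ell(a_\theta,j)$, where $y^*=\inf\{N(\sigma)/(1-Q_j(\sigma)):Q_j(\sigma)<1\}$.

**Proposition 2 (Herds and Welfare)** *For $\delta$ near one, and under any optimal policy:*

- *A herd on one of the actions $a_\theta$ starts almost surely.*
- *For every $\theta$, the ex ante chance of an incorrect herd on $a_\theta$ lies between $k(1-\delta)$ and $K(1-\delta)$.*
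- *In every state, $L_\theta=(C_\theta+o(1))\log\frac1{1-\delta}$ as $\delta\uparrow1$.*

*Proof:* The first assertion follows from Lemma 1, since the basins are disjoint. For the second, let $y_n$ be the coordinates (5) of $\pi_n$, and put $q_j=\mathbb E_\theta[y_{j,\infty};H_\theta]$. Lemma 2 gives

$$\ell(a_\theta,j)\,\pi_j\,\mathbb P_j(H_\theta)=\varepsilon\,\pi_\theta\,q_j.\tag{6}$$

On $H_\theta$, the limit belief is in $J_{a_\theta}(\delta)$, so $|y_\infty|\le K$. This proves the upper bound for every $\theta$, and hence $\mathbb P_\theta(H_\theta)\to1$.

By Claim A.5, beliefs freeze once $|y_n|\le k$. They start above that level, and one action divides $|y_n|$ by at most $\bar r$. So $|y_\infty|\ge k/\bar r$, and (6) gives the lower bound. The last assertion is proved in appendix A.3. $\square$

### 4.2 The Chance of Each Incorrect Herd

With two states $\theta$ and $j$, call a rule *efficient* for $\theta$ if $\kappa_\theta(\psi)=C_\theta D_{\theta j}(\psi)>0$. Call it *arithmetic* if the numbers $\log(\psi^j_a/\psi^\theta_a)$, over the actions it uses, are integer multiples of one number.

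**Proposition 3 (Exact Chance of an Incorrect Herd)** *In each case below, (3) has a unique solution, and for every $j\ne\theta$,*

$$\lim_{\delta\uparrow1}\frac{\mathbb P_j(H_\theta)}{1-\delta}=\frac{\pi_\theta}{\pi_j}\,\frac{\lambda_{\theta j}}{\ell(a_\theta,j)}.\tag{7}$$

- ***Two states.** The policies are any optimal ones. Either private beliefs have connected support, or no rule is efficient for $\theta$, or some rule efficient for $\theta$ is not arithmetic.*
- ***Any number of states.** The signal set is finite, and the optimal policies use pure rules. The laws $(\mu^\theta)_{\theta\in\Theta}$ lie outside a Lebesgue null set that depends only on the payoffs.*

The proof occupies appendices A.4–A.6. By (6), it must show that $q_j\to\lambda_{\theta j}$. We first show that $q$ is an approximate slope of $W_\theta$ in the coordinates $\log y$. We then show that, far from the basin, $W_\theta$ is locally almost linear in these coordinates, with slope $(\lambda_{\theta j})_j$.

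When (7) holds for all $\theta$, the expected loss per period in the very long run is asymptotic to $(1-\delta)\sum_\theta\pi_\theta C_\theta$. By Proposition 2, the average discounted loss $\varepsilon U(\pi)$ is larger by the factor $\log\frac1{1-\delta}$. Almost all of the welfare loss is thus incurred in avoiding incorrect herds.

### 4.3 A Lattice Exception

**Proposition 4 (Oscillation)** *Take two equally likely states, two actions, a unit loss for a mistake, and symmetric binary signals of accuracy $p\in(1/2,1)$. Under pure optimal policies, the limit points of $\mathbb P_j(H_\theta)/(1-\delta)$, for $j\ne\theta$ and as $\delta\uparrow1$, form the interval*

$$\left[\frac{(1-p)^2}{(2p-1)^2},\ \frac{p(1-p)}{(2p-1)^2}\right].$$

*Proof:* Let $r=p/(1-p)$ and $c=(1-p)/(2p-1)$. A nonconstant pure rule reveals the signal, and the cheaper of the two such rules costs $1-p$. Using it until correct signals lead by $m$ costs $mc$, and divides $y$ by $r^m$. By Claim A.8,

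$$W_\theta(y)=\min_{m\ge0}\{mc+yr^{-m}\}.$$

Hence $Y_\theta=[0,y^*]$, where $y^*=c/(1-1/r)=p(1-p)/(2p-1)^2$.

The process $y_n$ moves by single steps on the lattice $\varepsilon^{-1}r^{\mathbb Z}$. By Proposition 1 and Claim A.5, on $H_\theta$ its limit lies in $[y^*/r-o(1),\,y^*+o(1)]$. Given $\bar y\in(y^*/r,y^*)$, take $\varepsilon=r^{-m}/\bar y$. For large $m$, the point $r\bar y$ is outside the basin, while beliefs freeze at $\bar y$. So $y_\infty=\bar y$ on $H_\theta$, and (6) gives $\mathbb P_j(H_\theta)/\varepsilon\to\bar y$. $\square$

For $p=2/3$, the interval is $[1,2]$, whereas (7) would predict $1/\log2$.

## 5. CONCLUSION

The planner's risk of an incorrect herd is proportional to his impatience. In the cases covered by Proposition 3, he accepts each kind of error until its expected cost, summed over posterity, equals the shadow price of one more unit of evidence against it.

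With three or more states and a continuum of signals, we have the order of that risk, the limiting basins, and the welfare constant, but we have not proved (7). We have also not treated states that share a best action, or unbounded signals.

## A. APPENDIX

### A.1 Preliminary

Fix a state and call it $0$. The index $j$ ranges over its rivals. We drop the subscript $0$ from $\kappa,D,C,\lambda,W,Y,H,\mathbb P,\mathbb E$. Put $g_j=\ell(a_0,j)$ and $\rho_a=(\psi_a^j/\psi_a^0)_j$. Under $\mathbb P$, the process $y_n=y\Lambda_n$ is a nonnegative martingale.

Let $w(y)=U(z)$, where $z_0=1$ and $z_j=\varepsilon y_j/g_j$. Then $w(y)\le|y|$, and the basin of $a_0$ is $Y_\varepsilon=\{y:w(y)=|y|\}$. Since $\varepsilon L_j\le K$, the functions $w$ are Lipschitz uniformly in $\varepsilon$.

In every state, a rule departs from $a_0$ with chance at most $K\kappa(\psi)$. So $\sum_a|\psi_a^j-\psi_a^0|\le K\kappa(\psi)$, and boundedness gives

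$$D_j(\psi)\le\sum_a\psi_a^0\,|\log\rho_{aj}|\le K\kappa(\psi).\tag{A-1}$$

By (1), every rule also satisfies

$$w(y)\le\kappa(\psi)+K\varepsilon|y|+\sum_a\psi_a^0\,w(y\rho_a).\tag{A-2}$$

For each pair of states, choose a two-action rule that distinguishes them. A *round* uses each of these rules once. Hoeffding's inequality has two consequences. First, after $m$ rounds the maximum likelihood state is wrong with chance at most $Ke^{-km}$. Second, the number $\tau_h$ of rounds until all $\Lambda_j\le e^{-h}$ has $\mathbb E\tau_h\le K(1+h)$.

**Claim A.1 (Upper Bounds)** *(a) There are policies, independent of the prior, with $L_\theta\le(C_\theta+o(1))T$ for all $\theta$. In particular, $U(z)\le KT\sum_\theta z_\theta$.*

*(b) $w(y)\le K(1+\log_+|y|)+K\varepsilon T|y|$.*

*Proof:* (a) Fix $\eta>0$. For each state $\theta$, choose a list in (4) that costs at most $C_\theta+\eta$ and meets all constraints strictly. Proceed in three stages.

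1. Run $\lceil\sqrt T\rceil$ rounds, and let $\hat\theta$ be the maximum likelihood state.
2. Use each rule in the list for $\hat\theta$ exactly $\lceil t_iT\rceil$ times. If these data favor $\hat\theta$ over every rival by a likelihood ratio of at least $1/\varepsilon$, herd on $a_{\hat\theta}$.
3. Otherwise, run $\lceil KT\rceil$ new rounds, enough to make the maximum likelihood error at most $\varepsilon$. Herd on the best action for that estimate.

In state $\theta$, with chance tending to one, $\hat\theta=\theta$ and stage 3 is not reached. By Markov's inequality, stage 2 starts a wrong herd with chance at most $|\Theta|\varepsilon$. So $L_\theta\le(C_\theta+\eta+o(1))T$. Now let $\eta\downarrow0$ slowly.

(b) Let $h=\log_+|y|$. Run rounds, and herd on $a_0$ at $\tau_h$. If this has not happened within the number of rounds used in stage 3, herd on the best action for the maximum likelihood state. Then $L_0\le K(1+h)$. In state $j$, the first exit has chance at most $e^{-h}$, so $L_j\le KT+g_je^{-h}/\varepsilon$. Add these bounds with weights $z$. $\square$

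**Claim A.2 (The Undiscounted Test)** *The function $W$ is concave and nondecreasing, and $W(y)\le|y|$. Moreover:*

*(a) For every policy and stopping time $\tau\le\infty$,*

$$W(y)\le\mathbb E\Big[\sum_{n\le\tau}\kappa(\psi_n)+W(y_\tau)1_{\tau<\infty}+|y_\infty|1_{\tau=\infty}\Big].$$

*(b) $W(y)\le K\log(1+|y|)$, and $x\mapsto W(e^x)$ is Lipschitz.*

*(c) If $N(\sigma)<\infty$, then $1-Q_j\le KN$ and $\sum_j\lambda_j\log(1/Q_j)\le N$.*

*Proof:* The initial assertions are immediate from the definition. For (a), switch at time $\tau$ to a policy that nearly attains $W(y_\tau)$, and apply Lemma 2.

For (b), apply (a) at the end of round $\tau_1$ to get $W(ey)\le W(y)+K$. Iterating, and using $W(y)\le|y|$, gives the logarithmic bound. For $t\ge1$, concavity gives

$$W(ty)-W(y)\le(t-1)\frac{W(y)-W(y/e)}{1-1/e}\le K(t-1).$$

With monotonicity, this is the Lipschitz bound.

For (c), note that $N<\infty$ forces $\mathbb P(H)=1$. By (A-1), $\log\Lambda_{j,n}$ converges in $L^1$. Lemma 2 and Jensen's inequality then give $\log(1/Q_j)\le\mathbb E\sum_nD_j(\psi_n)$. Now apply (A-1) and (3). $\square$

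Let $G$ be an independent time with $\Pr(G=n)=\varepsilon\delta^{n-1}$. Let $d(\cdot\|\cdot)$ denote the relative entropy of two Bernoulli laws.

**Claim A.3 (Geometric Horizon)** *For any policy, put $\beta_\theta=\mathbb P_\theta(\alpha_G\ne a_0)$. Then*

$$\beta_0\le K\varepsilon L_0,\qquad g_j(1-\beta_j)\le\varepsilon L_j,\qquad\sum_j\lambda_j\,d(\beta_0\|\beta_j)\le L_0,\qquad\beta_j\le KL_0.$$

*Proof:* The first two bounds follow from $\varepsilon L_\theta=\mathbb E_\theta\ell(\alpha_G,\theta)$. The chain rule and data processing give

$$d(\beta_0\|\beta_j)\le\sum_n\delta^{n-1}\mathbb E D_j(\psi_n).$$

Since $L_0=\sum_n\delta^{n-1}\mathbb E\kappa(\psi_n)$, the third bound follows from (3). For the fourth, combine (A-1) with

$$d(\beta_0\|\beta_j)\ge\beta_0\log(\beta_0/\beta_j)+\beta_j-\beta_0\ge(1-1/e)\beta_j-\beta_0.\qquad\square$$

### A.2 Proof of Proposition 1

**Claim A.4 (Convergence)** *As $\varepsilon\to0$, $w\to W$ uniformly on bounded sets. Also, $Y/(1+\gamma)\subseteq Y_\varepsilon$ for some $\gamma=O(\varepsilon T)$.*

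*Proof:* Fix $y$ and a policy $\sigma$ with $N(\sigma)<\infty$. Let $\chi(t)=\min\{t,K(1+\log_+t)\}$, with $K$ as in Claim A.1(b). Iterating (A-2) $n$ times and applying that claim gives

$$\limsup_{\varepsilon\to0}w(y)\le N(\sigma)+\mathbb E\chi(|y_n|).$$

As $\chi(t)^2\le Kt$, the variables $\chi(|y_n|)$ are bounded in $L^2$. Their means therefore tend to $\mathbb E\chi(|y_\infty|)\le\sum_jy_jQ_j(\sigma)$. Thus $\limsup w(y)\le W(y)$.

For the reverse bound, restrict $y$ to a bounded set and take any policy. Averaging Claim A.2(a) over the values of $G$ gives $W(y)\le L_0+\mathbb EW(y_G)$. By Claim A.3,

$$\mathbb E[W(y_G);\alpha_G=a_0]\le\sum_jy_j(1-\beta_j)\le\sum_jz_jL_j.$$

By Claim A.2(b), Jensen's inequality, and Claim A.3,

$$\mathbb E[W(y_G);\alpha_G\ne a_0]\le K\beta_0\log\Big(1+\frac{\sum_jy_j\beta_j}{\beta_0}\Big)\le K\varepsilon TL_0.$$

The last step uses the fact that $\beta\log(1+b/\beta)$ increases in $\beta$. Hence $W(y)\le(1+\gamma)L_0+\sum_jz_jL_j$, with $\gamma=K\varepsilon T$. Replace $y$ by $(1+\gamma)y$ and minimize over policies:

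$$W((1+\gamma)y)\le(1+\gamma)w(y).$$

This proves pointwise convergence, which is locally uniform by the common Lipschitz bound. It also proves the inclusion, since $Y$ is bounded by Claim A.2(b). $\square$

To finish, suppose that $\pi\in J_a(\delta)$. By Claim A.1(a), $\pi\cdot\ell(a)\le K\varepsilon T$. For small $\varepsilon$, this forces $a=a_\theta$ for some $\theta$, and $1-\pi_\theta\le K\varepsilon T$. The first assertion follows.

By Claim A.1(b), the sets $Y_\varepsilon$ are uniformly bounded. By Claim A.4, their limit points lie in $Y$, and they contain $Y/(1+\gamma)$. So they converge to $Y$.

Finally, $Y$ is the intersection over $\sigma$ of the half-spaces $\sum_jy_j(1-Q_j)\le N$. It is bounded, and it contains all small $y\ge0$ by Claim A.2(c). $\square$

### A.3 Completing the Proof of Proposition 2

**Claim A.5 (Freezing)** *If $ty\in Y_\varepsilon$ for some $t>1$, then every optimal policy at $y$ takes $a_0$ forever. For small $\varepsilon$, this applies whenever $|y|\le k$.*

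*Proof:* Such a policy has $L_0+\sum_jz_jL_j\le|y|$, while $L_0+t\sum_jz_jL_j\ge t|y|$. So $L_0=0$. The last sentence follows from Claim A.4. $\square$

It remains to prove the welfare formula. By Claim A.1(a), an optimal policy has $L_\theta\le KT$ in every state. By Claim A.3, both $\beta_0$ and $1-\beta_j$ are then at most $K\varepsilon T$. Hence

$$d(\beta_0\|\beta_j)\ge(1-\beta_0)\log\frac1{1-\beta_j}-\log2\ge(1-o(1))T,$$

and so $L_0\ge(C-o(1))T$. The same holds in each state. Claim A.1(a) supplies the matching upper bound on $\sum_\theta\pi_\theta L_\theta$. $\square$

### A.4 Proof of Proposition 3: From Slopes to Herds

For a policy that is optimal at $y$, let $q_j(y)=\mathbb E[y_{j,\infty};H]$.

**Claim A.6 (Supporting Inequality)** *Suppose that $y>0$ and $\varepsilon|y|\le T^{-4}$, with $\varepsilon$ small. For any policy optimal at $y$, and any vector $h$ with all $|h_j|\le1$,*

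$$W(ye^h)\le w(y)+\sum_jq_j(y)(e^{h_j}-1)+K/T.$$

*Proof:* Let $\tau$ be the first time that $\varepsilon|y_n|>T^{-2}$. The maximal inequality gives $\mathbb P(\tau<\infty)\le T^{-2}$.

Consider (2) at a time $n<\tau$. Drop the term for $a_0$. In each other term, use $(z\psi_a)\cdot\ell(a)\ge\psi_a^0\ell(a,0)$ and $\varepsilon U(z\psi_a)\le\psi_a^0\varepsilon|y_n\rho_a|$. This gives

$$w(y_n)-\mathbb E[w(y_{n+1})\mid\alpha_1,\dots,\alpha_n]\ge(1-KT^{-2})\,\kappa(\psi_{n+1}).$$

On $\{\tau=\infty\}$, the limit belief lies in no basin other than that of $a_0$. So by Lemma 1, $H$ occurs and $w(y_\infty)=|y_\infty|$.

Put $N'=\mathbb E\sum_{n\le\tau}\kappa(\psi_n)$ and $q'_j=\mathbb E[y_{j,\infty};\tau=\infty]$. Summing the last display and applying Fatou's lemma,

$$(1-KT^{-2})N'+|q'|\le w(y)\le KT.$$

Thus $N'+|q'|\le w(y)+K/T$. Now run the same policy from $ye^h$, with the same $\tau$. Claim A.2(a) and (b) give

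$$W(ye^h)\le N'+\sum_je^{h_j}q_j'+KT\cdot T^{-2}.$$

Finally, $0\le q_j-q_j'\le KT^{-2}$, since $|y_\infty|\le K$ on $H$. $\square$

We will find sets $\mathcal G_\varepsilon\subset\{y>0:\varepsilon|y|\le T^{-4}\}$ with three properties as $\varepsilon\to0$.

1. Starting from the prior, $y_n$ visits $\mathcal G_\varepsilon$ with $\mathbb P$-chance tending to one.
2. Uniformly on $\mathcal G_\varepsilon$, $w\le W+o(1)$.
3. For each $h$, $W(ye^h)-W(y)\to\lambda\cdot h$ uniformly on $\mathcal G_\varepsilon$.

These properties suffice. By 2, 3, and Claim A.6, any limit point $q$ of $q(y)$, with $y\in\mathcal G_\varepsilon$, satisfies $\lambda\cdot h\le\sum_jq_j(e^{h_j}-1)$ for all small $h$. Hence $q=\lambda$.

Now condition on the first visit to $\mathcal G_\varepsilon$, after which the policy remains optimal. As $|y_\infty|\le K$ on $H$, property 1 shows that $q\to\lambda$ at the prior too. Then (6) yields (7).

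We use the following theorem of Choquet and Deny (1960). *Let $m$ be a probability measure on $\mathbb R^d$. If $F$ is bounded and continuous, and $F(x)=\int F(x+h)\,m(dh)$ for all $x$, then $F$ is invariant under translation by every point in the support of $m$.* Its use to obtain limits at infinity is familiar from renewal theory (Feller (1971), chapter XI).

### A.5 Proof of Proposition 3: Two States

Here there is one rival, and $\lambda=C$.

**Claim A.7 (Linearity with Two States)** *Under the two-state hypotheses of Proposition 3, $W(e^{x+h})-W(e^x)\to Ch$ as $x\to\infty$, for every $h$.*

*Proof:* Put $\Phi(x)=W(e^x)-Cx$. Define the *waste* of a rule by $\omega(\psi)=\kappa(\psi)-CD(\psi)\ge0$. By Claim A.2(a),

$$\Phi(x)\le\omega(\psi)+\sum_a\psi_a^0\,\Phi(x+\log\rho_a).\tag{A-3}$$

*Step 1: $\Phi$ is bounded on $[0,\infty)$.* By Claim A.2(c),

$$W(y)\ge\inf_{Q>0}\{C\log(1/Q)+yQ\}=C(1+\log(y/C)).$$

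For the upper bound, repeat an informative rule until $y_n\le1$. Wald's identity gives $W(e^x)\le1+(x+\log\bar r)\kappa(\psi)/D(\psi)$. Take the infimum over $\psi$.

*Step 2: A law with no waste.* We find a probability $m$ with finite variance such that

$$\Phi(x)\le\int\Phi(x+h)\,m(dh)\quad\text{for all }x.\tag{A-4}$$

If an efficient rule exists, let $m$ be its law of $\log\rho_a$ under $\mathbb P$. Choose a non-arithmetic rule if possible.

Otherwise, compactness gives rules with $\kappa/D\to C$ and $\kappa\to0$. Put $\varphi(r)=r-1-\log r$. Along this sequence,

$$D=\sum_{a\ne a_0}\psi_a^0\varphi(\rho_a)+O(\kappa^2),\qquad\kappa=\sum_{a\ne a_0}\psi_a^0\ell(a,0).$$

So along a subsequence, some used action $a\neq a_0$ has $\rho_a\to\rho$ with $C\varphi(\rho)\ge\ell(a,0)$. In particular, $\rho\ne1$.

Replace all other actions by $a_0$. The resulting rule has waste $o(\psi_a^0)$. Repeat it $\lfloor t/\psi_a^0\rfloor$ times. The total waste tends to zero. The log likelihood ratio has bounded second moments, and converges in law to $Z\log\rho-(\rho-1)t$, where $Z$ is Poisson with mean $t$. As $\Phi$ is Lipschitz, iterating (A-3) proves (A-4) for this law. Choose $t$ so that $(\rho-1)t/\log\rho$ is irrational. The support of $m$ then generates a dense subgroup of $\mathbb R$.

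*Step 3: Limits at infinity.* Let $f(x)=\int\Phi(x+h)\,m(dh)-\Phi(x)\ge0$. For $R>0$, Step 1 and the Lipschitz bound give

$$\int_0^Rf=\int\Big[\int_R^{R+h}\Phi-\int_0^h\Phi\Big]m(dh)\le K\int(|h|+h^2)\,m(dh).$$

So $f$ is integrable on $[0,\infty)$. Being Lipschitz, it tends to zero at infinity.

Let $F$ be a locally uniform limit of translates $\Phi(x_i+\cdot)$, with $x_i\to\infty$. Such limits exist along subsequences, by Arzelà–Ascoli. The function $F$ is bounded, satisfies (A-3), and satisfies (A-4) with equality. By Choquet–Deny, it is invariant under the support of $m$. It suffices to show that $F$ is constant. This is now proved, except when $m$ comes from an arithmetic efficient rule $\psi$.

*Step 4: Connected support.* In the remaining case, the signal likelihood ratio $r$ has connected support. Convolving $F$ with a smooth kernel preserves the properties just listed, so we may assume that $F$ is smooth.

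For each used action $a$, let $\mu_a$ be the law of $r$ under $\mathbb P$, restricted to the event that $a$ is taken. The supports of these measures cover an interval, and the $\rho_a$ are not all equal. So there are used actions $a,b$ with $\rho_a\ne\rho_b$ whose supports share a point $r^*$.

For small $t>0$, reassign from $a$ to $b$ a mass $t$ of signals, concentrating at $r^*$ as $t\to0$. For $t<0$, reassign mass $|t|$ from $b$ to $a$ in the same way. This gives a path of rules $\psi(t)$ that is differentiable at $t=0$. There the probabilities of $b$ in the two states have derivative $(1,r^*)$, and those of $a$ have the opposite derivative.

The waste is minimized at $t=0$, so its derivative there vanishes. By (A-3), the function

$$t\mapsto\omega(\psi(t))+\sum_c\psi^0_c(t)\,F(x+\log\rho_c(t))-F(x)$$

is nonnegative, and it is zero at $t=0$. Since $F$ is invariant under each $\log\rho_c(0)$, its derivative at zero is $F'(x)\,r^*(1/\rho_b-1/\rho_a)$. Hence $F'(x)=0$ for every $x$. $\square$

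Now take $\mathcal G_\varepsilon=[R_\varepsilon/\bar r,R_\varepsilon]$. Let $R_\varepsilon\to\infty$ slowly enough that $\varepsilon R_\varepsilon\le T^{-4}$ and that Claim A.4 gives property 2. Claim A.7 gives property 3.

The process $y_n$ starts above this interval and cannot jump over it. On $H$ it ends below the interval, and $\mathbb P(H)\to1$. This is property 1. $\square$

### A.6 Proof of Proposition 3: Finitely Many Signals

Let $S$ be finite, and let $\mathcal C$ be the family of its nonempty proper subsets. A nonconstant pure rule induces a partition $P\subset\mathcal C$ of $S$, with at most $|A|$ cells. Let $\kappa_P>0$ be the least cost of a pure rule that induces $P$. Define vectors in $\mathbb R^{\mathcal C}$ by

$$v_P(c)=\mu^0(c)1_{c\in P},\qquad X^j(c)=\log\frac{\mu^j(c)}{\mu^0(c)}.$$

Write $X(c)=(X^j(c))_j$. The information of $P$ is $D_{Pj}=-\langle v_P,X^j\rangle$.

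Since $D_j$ is convex in the rule and $\kappa$ is linear, only partitions matter in (3). So (3) is a finite linear program. Its dual chooses a *design* $t\ge0$ to minimize $\sum_Pt_P\kappa_P$, subject to $\sum_Pt_PD_{Pj}\ge1$ for all $j$.

Define the averaging operator and the *defect* of $P$ by

$$\mathsf A_PW(y)=\sum_{c\in P}\mu^0(c)\,W(ye^{X(c)}),\qquad f_P=\kappa_P+\mathsf A_PW-W.$$

By Claim A.2, $0\le f_P\le K$.

**Claim A.8 (An Optimal Test)** *At each $y>0$ outside $Y$, some $f_P(y)=0$. Let $\sigma^*$ use such partitions, at least cost, until the first time $\tau$ that $y_n\in Y$, and then herd on $a_0$. Then*

$$\mathbb E\tau\le KW(y),\qquad W(y)=\mathbb E\Big[\sum_{n\le\tau}\kappa(\psi_n)+|y_\tau|\Big].$$

*Moreover, $w\le W+K/T$ on $\{y>0:\varepsilon|y|\le T^{-4}\}$.*

*Proof:* For fixed $y\notin Y$ and small $\varepsilon$, the belief lies in no basin. So some nonconstant pure rule attains (1). Pass to a subsequence on which this rule is fixed, and let $\varepsilon\to0$. Claim A.4 gives $f_P(y)\le0$ for its partition.

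Under $\sigma^*$, we therefore have $W(y)=\mathbb E[\sum_{n\le\tau\wedge m}\kappa(\psi_n)+W(y_{\tau\wedge m})]$ for every $m$. This bounds $\mathbb E\tau$. The formula for $W$ follows from Fatou's lemma and Claim A.2(a).

For the last assertion, iterate (A-2) along $\sigma^*$, stopping early if $\varepsilon|y_n|>T^{-2}$. The terms $K\varepsilon|y_n|$ contribute at most $KT^{-2}\mathbb E\tau\le K/T$. An early stop has chance at most $T^{-2}$, and leaves a value of at most $KT$. $\square$

**Claim A.9 (General Position)** *For almost every $(\mu^\theta)_{\theta\in\Theta}$, the following hold.*

*(a) Every $D_{Pj}$ is positive.*

*(b) Program (3) has a unique solution $\lambda$. Let $B$ be its support.*

*(c) All optimal designs have the same aggregate $v^*=\sum_Pt_Pv_P$. It satisfies $-\langle v^*,X^j\rangle=1$ for $j\in B$, and $-\langle v^*,X^j\rangle>1$ for $j\notin B$.*

*(d) The vectors $(X^j(c))_{j\in B}$ with $v^*(c)>0$ generate a dense subgroup of $\mathbb R^B$.*

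*Proof:* Fix $\mu^0$ with full support. For any nonzero $v\in\mathbb R^{\mathcal C}$, the function $\mu^j\mapsto\langle v,X^j\rangle$ is real analytic and nonconstant on the open simplex. To see that it is nonconstant, take an inclusion-minimal $c$ with $v(c)\ne0$. Let $\mu^j$ approach a law whose support is exactly $S\setminus c$. Only the term for $c$ diverges.

Thus $X^j$ avoids any given affine hyperplane for almost every $\mu^j$. This proves (a).

Choose the $\mu^j$ one at a time. For a fixed subspace $V\subseteq\mathbb R^{\mathcal C}$, a fixed nonzero functional $\phi$ on $V$, and any set $I$ of rivals, the following then hold almost everywhere.

- (i) If $|I|\le\dim V$, the functionals $X^j|_V$, $j\in I$, are linearly independent. If $|I|<\dim V$, they remain so when $\phi$ is added.
- (ii) If $|I|>\dim V$, no $v\in V$ has $\langle v,X^j\rangle=-1$ for all $j\in I$.

For (ii), the first $\dim V$ equations determine $v$, and the next one fails almost everywhere.

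Impose (i) and (ii) for the following countable collection, which depends only on $\mu^0$ and the payoffs. The subspaces are all spans of sets of vectors $v_P$, and all coordinate subspaces. On the span of $\{v_P:P\in E\}$, use the functional with values $\kappa_P$, $P\in E$, if one exists. On coordinate subspaces, use all nonzero integer functionals. By Fubini's theorem, only a null set is excluded.

Let $\lambda$ solve (3), with support $B$. Let $E$ be the set of partitions whose constraints bind, and let $V$ be the span of their vectors $v_P$. The functional $-\sum_{j\in B}\lambda_jX^j$ takes the values $\kappa_P$ on these vectors. So (i) gives $\dim V\le|B|$.

Let $t$ be an optimal design, with aggregate $v$. Let $V_0$ be the span of the $v_P$ with $t_P>0$, and let $B'=\{j:\langle v,X^j\rangle=-1\}$. Complementary slackness gives $V_0\subseteq V$ and $B\subseteq B'$. By (ii),

$$|B|\le|B'|\le\dim V_0\le\dim V\le|B|.$$

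So $B'=B$, and the $X^j|_V$, $j\in B$, form a basis of the dual of $V$. This determines $v$, proving (c). It also shows that $(E,B)$ determines $\lambda$. The solution set of (3) is therefore finite and convex, which proves (b).

Let $\mathcal C'$ be the support of $v^*$, so that $V_0\subseteq\mathbb R^{\mathcal C'}$. For $v\in V_0$, the sum $\sum_{c\ni s}v(c)/\mu^0(c)$ does not depend on the signal $s$. A unit vector lacks this property, so $|\mathcal C'|>\dim V_0=|B|$.

Suppose that $\sum_{j\in B}\xi_jX^j$ is integer valued on $\mathcal C'$. By (i), it vanishes on $\mathcal C'$, and then $\xi=0$. By Kronecker's theorem, this is equivalent to (d). $\square$

**Claim A.10 (Linearity with Many States)** *Assume the conclusions of Claim A.9. Let $T\to\infty$, and let $y$ vary so that $\log y_j=(1+o(1))T$ for every $j$. Then $W(ye^h)-W(y)\to\lambda\cdot h$ for every $h$.*

*Proof:* *Step 1: The optimal test follows the optimal design.* Take an optimal design $t$, and use each partition $\lceil t_PT\rceil$ times. Afterwards, $\mathbb E\log(1+|y_n|)=o(T)$. So Claim A.2 gives $W(y)\le(C+o(1))T$.

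Now run $\sigma^*$ from $y$. Let $\nu_PT$ be the number of times it uses $P$. The martingale part of $\log y_{j,\tau}$ has variance at most $K\mathbb E\tau\le KT$. Therefore

$$T^{-1}\log y_{j,\tau}-\Big(1-\sum_P\nu_PD_{Pj}\Big)\to0\quad\text{in }L^1.\tag{A-5}$$

Since $Y$ is bounded, $\mathbb E(1-\sum_P\nu_PD_{Pj})_+\to0$. By (3),

$$\sum_P\nu_P\kappa_P\ge C-\sum_j\lambda_j\Big(1-\sum_P\nu_PD_{Pj}\Big)_+.$$

The left side has mean at most $C+o(1)$, so it tends to $C$ in $L^1$. By compactness, the distance from $\nu$ to the set of optimal designs tends to zero in probability. Hence $\sum_P\nu_Pv_P\to v^*$ in probability.

*Step 2: Rivals outside $B$ do not matter.* For $j\notin B$, (A-5) and Claim A.9(c) show that $y_{j,\tau}\to0$ in probability. As $y_{j,\tau}$ is bounded, its mean tends to zero. Using the same policy from $ye^h$ gives

$$W(ye^h)\le W(y)+\sum_j(e^{h_j}-1)\,\mathbb Ey_{j,\tau}.$$

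Since $W$ is nondecreasing, raising $y_j$ by a fixed factor changes $W$ by $o(1)$ when $j\notin B$.

*Step 3: Defects are submartingales.* The operators $\mathsf A_P$ commute. So at any point where $f_{P'}=0$,

$$\mathsf A_{P'}f_P-f_P=\mathsf A_Pf_{P'}-f_{P'}=\mathsf A_Pf_{P'}\ge0.$$

Thus each $f_P(y_{n\wedge\tau})$ is a bounded nonnegative submartingale under $\sigma^*$. Its martingale part is bounded in $L^2$, because a nonnegative submartingale $Z$ satisfies $\mathbb E(Z_{n+1}-Z_n)^2\le\mathbb E(Z_{n+1}^2-Z_n^2)$.

Write $f_P=\kappa_P+\langle v_P,\Delta\rangle$, where $\Delta(y)(c)=W(ye^{X(c)})-W(y)$ is bounded. Project $\Delta(y_{n\wedge\tau})$ onto the span of all the $v_P$, and let $M_n$ be the martingale part of the projection. Then $M_0=0$, $\mathbb E\|M_n\|^2\le K$, and

$$f_P(y_n)\ge f_P(y)+\langle v_P,M_n\rangle\qquad(n\le\tau).\tag{A-6}$$

*Step 4: The aggregate defect is small at the start.* By Step 1, we can choose a constant $K_1$ so that $\tau'=\tau\wedge\lceil K_1T\rceil$ equals $\tau$ with chance tending to one. Let $\nu'_PT$ count the uses of $P$ up to $\tau'$, and put $\hat v=\sum_P\nu'_Pv_P$. These variables are bounded. So $\hat v\to v^*$ and $\sum_P\nu'_P\kappa_P\to C$ in $L^2$.

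Apply (A-6) to the partition chosen at $y_n$, whose defect there is zero. Sum over $n<\tau'$ and take expectations. The choice is known at time $n$, so $M_n$ may be replaced by $M_{\tau'}$. Since $\mathbb EM_{\tau'}=0$, we obtain

$$0\le\sum_P\mathbb E[\nu'_P]\,f_P(y)\le-\mathbb E\langle\hat v-v^*,M_{\tau'}\rangle\to0.$$

It follows that $C+\langle v^*,\Delta(y)\rangle\to0$.

*Step 5: Identifying the limit.* Let $F$ be a locally uniform subsequential limit of $h\mapsto W(ye^h)-W(y)$. It is Lipschitz and nondecreasing, with $F(0)=0$. Steps 2 and 4 also apply at $ye^h$, for each fixed $h$. So $F$ depends only on the coordinates in $B$, and

$$C+\sum_cv^*(c)\,[F(h+X(c))-F(h)]=0\quad\text{for all }h.\tag{A-7}$$

For fixed $h'$, the function $F(\cdot+h')-F(\cdot)$ is bounded. By (A-7), it satisfies the Choquet–Deny equation for the law that gives $X(c)$ a weight proportional to $v^*(c)$. By Claim A.9(d), it is constant. Thus $F$ is additive and continuous, so $F(h)=p\cdot h$ for some $p\ge0$ supported on $B$.

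Now (A-7) and Claim A.9(c) give $\sum_jp_j=C$. Passing to the limit in $f_P\ge0$ gives $\sum_jp_jD_{Pj}\le\kappa_P$ for every $P$. So $p$ solves (3), and $p=\lambda$. $\square$

It remains to define $\mathcal G_\varepsilon$. Follow a pure optimal policy from the prior for $n_0=\lceil\sqrt T\rceil$ periods. Log odds move by at most $n_0\log\bar r$, so no basin is reached and only nonconstant rules are used. By Claim A.9(a), each $\log y_{j,n}$ has drift at most $-k$ during these periods.

Initially $\log y_j=T+O(1)$. By Azuma's inequality, with chance tending to one, $y_{n_0}$ lies in

$$\mathcal G_\varepsilon=\{y:\ T-K\sqrt T\le\log y_j\le T-k\sqrt T\text{ for all }j\},$$

for suitable $k$ and $K$. This is property 1. On this set, $\varepsilon|y|\le T^{-4}$ for small $\varepsilon$. Claim A.8 gives property 2, and Claim A.10 gives property 3.

Taking the union of the null sets over the choice of state $0$ completes the proof. $\square$
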